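# Forward and Reverse Bayesian Function Registration Are Mutually Singular under All Continuous Gaussian CLR Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aligning one function to another and aligning them in the opposite order are the same task, and the two time warpings should be inverse to each other. A recent Bayesian framework places a Gaussian process prior on the centered log-ratio (CLR) transform of the warping, with freely chosen mean and covariance. We ask whether this freedom can be used to make the two directions agree, and prove that it cannot. If a nonconstant random warping has a continuous Gaussian CLR transform, then the CLR transform of its inverse has a law singular to every Gaussian law. No stationarity, smoothness or rank condition is needed. The forward and reverse posteriors are therefore mutually singular for all data and all pairs of such priors. We also show, by an exact formula, that the CLR mean of the inverse warping is never the inverse of the CLR mean. Finally, we give another linear representation in which centered Gaussian priors are exactly inverse consistent.

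**Keywords:** Bayesian registration · inverse consistency · centered log-ratio · singularity of measures · time warping functions

## 1 Introduction

Function registration removes differences in timing between functional observations. Given $f_1$ and $f_2$, one looks for a warping in the group
$$\Gamma=\{\gamma\in C^1[0,1]\mid \gamma(0)=0,\ \gamma(1)=1,\ \dot\gamma>0\}$$
such that $f_2\circ\gamma$ matches $f_1$. The labels 1 and 2 are often arbitrary, so exchanging them should replace $\gamma$ by $\gamma^{-1}$. This requirement is called *inverse consistency* (Christensen and Johnson, 2001). The Fisher–Rao loss has this symmetry (Srivastava et al., 2011), as do several of the mismatch terms studied by Wu (2026).

In Bayesian registration (Cheng et al., 2016; Lu et al., 2017), the prior must respect the symmetry too. Ma and Wu (2024), building on Ma et al. (2024), use the CLR transform to identify warpings with a linear space, where a Gaussian prior can be specified without approximation. They examine how this linear structure interacts with composition. Inversion enters their framework as well: their priors are placed on the transform of $\gamma$, while their identifiability condition is placed on the transform of $\gamma^{-1}$. This suggests a question. *Given a Gaussian prior for aligning $f_2$ to $f_1$, is there a Gaussian prior for the reverse problem that agrees with it, even on a set of positive probability?*

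We show that there is none, unless the first prior is a point mass. There are three difficulties:

1. Inversion is nonlinear in the CLR representation, so the Feldman–Hájek dichotomy does not apply.
2. Inversion applies to each path a time change computed from that same path.
3. The covariance is arbitrary, so paths may be analytic or may fail every Hölder condition.

Our approach is to show that an overlap between the two priors would produce a nonrandom clock on each time axis, and that typical warpings would have to be affine in these clocks. A line in the CLR space contains too few such warpings.

Section 2 states the singularity theorem, reduces it to four lemmas, and compares it with earlier results. Section 3 treats the mean warping, and Section 4 constructs an inverse consistent prior. Section 5 discusses what remains open. Detailed proofs are in the appendices.

## 2 Inverse consistency in Bayesian registration

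### 2.1 Time warping and its inverse in the CLR representation

Let $X=\{h\in C[0,1]\mid\int_0^1h=0\}$, with the supremum norm. The CLR transform $\psi_B:\Gamma\to X$ and its inverse are
$$\psi_B(\gamma)=\log\dot\gamma-\int_0^1\log\dot\gamma,\qquad \gamma_h(t)=\psi_B^{-1}(h)(t)=\frac{\int_0^te^{h}}{\int_0^1e^{h}}.$$
Inversion of warpings becomes a continuous involution of $X$,
$$\iota h=\psi_B(\gamma_h^{-1})=-h\circ\gamma_h^{-1}+\text{const}.\tag{1}$$

A *Gaussian prior* is a Gaussian Borel probability measure on $X$. Its mean and covariance are arbitrary, and its rank may be finite. Under such a prior, $\dot\gamma_h$ is a logistic Gaussian density (Lenk, 1988).

Let $q_1,q_2$ be the square-root velocity functions of $f_1,f_2$, and write $(q,\gamma)=(q\circ\gamma)\sqrt{\dot\gamma}$. The posterior of Ma and Wu (2024) has density proportional to $\exp(-\|q_1-(q_2,\gamma_h)\|^2/2\sigma^2)$ with respect to the prior, the norm being evaluated on a grid.

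### 2.2 The singularity theorem

**Theorem 1.** *Let $\mu$ and $\nu$ be Gaussian priors, and assume that $\mu$ is not a point mass. Then $\iota_*\mu$ and $\nu$ are mutually singular.*

Singularity passes to absolutely continuous measures, which gives the statistical consequence.

**Corollary 1.** *With $\mu,\nu$ as above, let $\Pi_{12}\ll\mu$ be a posterior for aligning $f_2$ to $f_1$, and let $\Pi_{21}\ll\nu$ be a posterior for aligning $f_1$ to $f_2$. Then $\iota_*\Pi_{12}$ and $\Pi_{21}$ are mutually singular.*

**Remark 1:** The corollary holds for every likelihood and all data. It also covers the finite non-Gaussian expansions $h=\sum_{i\le M}\xi_ib_i$ of Ma and Wu (2024), whenever the basis is continuous and the coefficients have a joint density. Such a prior is absolutely continuous with respect to a Gaussian prior of finite rank.

### 2.3 Mathematical theory behind the theorem

Let $\mathcal H_\mu\subset X$ be the Cameron–Martin space of $\mu$. If $\phi_1,\dots,\phi_d$ are orthonormal in $\mathcal H_\mu$, then $h=h^\perp+\sum_i\xi_i\phi_i$, where the $\xi_i$ are independent standard normal variables, independent of $h^\perp$. We refer to conditioning on $h^\perp$ as *slicing* (see Davydov et al., 1998). Along a slice the warping moves with velocity
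$$D_{h,\phi}(t)=\partial_s\gamma_{h+s\phi}(t)\big|_{s=0}=\int_0^t\Big(\phi-\int_0^1\phi\,\dot\gamma_h\Big)\dot\gamma_h .\tag{2}$$

Suppose that Theorem 1 fails. Then $\rho=\mu\wedge\iota_*\nu$ is a nonzero measure. With $\tilde\rho=\iota_*\rho$, we have $\rho\le\mu$ and $\tilde\rho\le\nu$. Lemmas 1–3 are stated under this supposition.

**Lemma 1.** *There are nonempty open intervals $T,\tilde T$ with the following properties, which also hold with $(\mu,\rho,T)$ and $(\nu,\tilde\rho,\tilde T)$ exchanged.*

*(a) $\gamma_h(T)=\tilde T$ for every $h\in\operatorname{supp}\mu$.*

*(b) Fix $t\in T$. For $\mu$-a.e. $h$, some $\phi\in\mathcal H_\mu$ has $D_{h,\phi}(t)\ne0$. The same holds at the point $\gamma_h^{-1}(u)$, for each fixed $u\in\tilde T$.*

*(c) Let $\mu(G)>0$ and $t_0\in T$. For every $t$ near $t_0$, there are $h,h'\in G$ with $\gamma_h(t_0)=\gamma_{h'}(t)$.*

*(d) If nonrandom functions $a$ on $T$ and $\tilde a$ on $\tilde T$ satisfy $\tilde a\circ\gamma_h=a$ for $\rho$-a.e. $h$, then they are constant.*

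Set $\alpha(h,t)=\mathrm{an}$ if $h$ is real analytic near $t$. Otherwise let $\alpha(h,t)\in[0,\infty]$ be the supremum of the $\beta\ge0$ for which $h$ is of Hölder class $C^\beta$ near $t$. By (1),
$$\alpha(\iota h,\gamma_h(t))=\alpha(h,t).$$
Apply the Gaussian zero–one law for linear subspaces to rational intervals and exponents. It shows that the function $\alpha(h,\cdot)$ is nonrandom under each prior. By Lemma 1(d), it has a single value $\alpha$ on $T$ under $\mu$ and on $\tilde T$ under $\nu$.

**Lemma 2.** *If $\alpha\ne0$, there are positive, locally bounded Borel functions $w$ on $T$ and $\tilde w$ on $\tilde T$ such that, for $\rho$-a.e. $h$ and some constant $\lambda_h>0$,*
$$\gamma_h(T)=\tilde T,\qquad \tilde w(\gamma_h(t))\,\dot\gamma_h(t)=\lambda_h\,w(t)\quad\text{for all }t\in T.\tag{3}$$
*Moreover, either $\lambda_h=1$ for all these $h$, or $\tilde w$ is $C^\infty$.*

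The primitives of $w$ and $\tilde w$ are the clocks mentioned in the introduction.

**Lemma 3.** *The case $\alpha=0$ does not occur.*

The last lemma is deterministic.

**Lemma 4.** *Let $w,\tilde w$ be positive, locally bounded Borel functions on open intervals $T,\tilde T\subset(0,1)$. Let $h,\phi\in X$, with $\phi$ nonconstant on $T$. At most three points of the line $h+\mathbb R\phi$ satisfy (3) with $\lambda=1$. If $\tilde w$ is $C^\infty$, the same bound holds without restriction on $\lambda$.*

The four lemmas are proved in Appendices A–D.

**Proof of Theorem 1.** By Lemma 1(a,b), there are $h\in\operatorname{supp}\mu$ and $\phi\in\mathcal H_\mu$ such that $D_{h,\phi}$ vanishes at both endpoints of $T$ but not throughout $T$. This $\phi$ is nonconstant on $T$, since otherwise (2) would be monotone there.

By Lemmas 2 and 3, (3) holds on a set of full $\rho$-measure, which has positive $\mu$-measure. By slicing, some line in the direction $\phi$ contains infinitely many points of this set. This contradicts Lemma 4. $\square$

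### 2.4 Comparison with previous results

**With Brownian priors.** A Brownian $h$ gives the Malliavin–Shavgulidze measure (Shavgulidze, 1997). Its image under inversion is mentioned by Triestino (2014). If both priors are Brownian or Ornstein–Uhlenbeck, Theorem 1 follows from a standard argument. Quadratic variation can be computed from level crossings, so it is preserved by (1), and this forces $\gamma_h$ to be the identity. We claim no novelty for that case, and we know of no earlier result for general covariances.

**With deformed Gaussian fields.** Guyon and Perrin (2000) and Anderes and Chatterjee (2009) recover a deformation from one realization, assuming a specified local form of the covariance. Fan and Sung (2025) determine which quasisymmetric circle maps preserve the measure class of the log-correlated field. De Suzzoni and Latocca (2026) obtain obstructions to quasi-invariance under transport flows from the Feldman–Hájek theorem. These results compare Gaussian laws. In Theorem 1 the deformation depends on the path, and neither covariance is assumed to have any particular form.

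## 3 Effect on the mean warping

A posterior is usually summarized by its CLR mean $\mathcal M(\gamma)=\psi_B^{-1}(\mathbb E\,\psi_B(\gamma))$. This summary has an asymmetry of its own, whether or not the law is Gaussian. The proof is in Appendix E.

**Proposition 1.** *Let $\gamma$ be a random element of $\Gamma$ with $\mathbb E\|\psi_B(\gamma)\|_\infty<\infty$. Put $Z(\gamma)=\int_0^1\exp(\mathbb E\log\dot\gamma(t))\,dt$. At both $0$ and $1$, the round trip $\mathcal M(\gamma^{-1})\circ\mathcal M(\gamma)$ has derivative*
$$\frac1{Z(\gamma)\,Z(\gamma^{-1})}.$$
*This exceeds $1$ unless $\gamma$ is almost surely constant.*

In particular, $\mathbb E\psi_B(\gamma)=0$ and $\mathbb E\psi_B(\gamma^{-1})=0$ hold together only if $\gamma$ is almost surely the identity. So warpings drawn from a nontrivial centered prior on $X$ never satisfy the identifiability condition in Proposition 1 of Ma and Wu (2024).

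**Example 1:** Take $\gamma(t)=(e^{at}-1)/(e^a-1)$ with $a\sim\mathcal N(0,16)$, the first example of that paper. Then $\mathcal M(\gamma)$ is the identity, and
$$-\log Z(\gamma)=\mathbb E\log\frac{\sinh(a/2)}{a/2}.$$
The function $\log(\sinh x/x)$ is even and convex, and $\mathbb E|a/2|=2\sqrt{2/\pi}$. By Jensen's inequality, $\mathcal M(\gamma^{-1})$ has slope greater than $1.48$ at both endpoints.

## 4 An inverse consistent Gaussian prior

The CLR transform records $\log\dot\gamma$ as a function of the time of $f_1$. We can instead record it as a function of the average of the two times. Symmetric parametrizations of a matching path are classical (Sakoe and Chiba, 1978; Sebastian et al., 2003). The point here is that an unconstrained linear representation survives.

For $z\in X$, let $c$ be the unique number with $\int_0^1\tanh\frac{z+c}2=0$. Define
$$a_z(s)=s-\int_0^s\tanh\frac{z+c}2,\qquad b_z(s)=s+\int_0^s\tanh\frac{z+c}2,\qquad \Theta(z)=b_z\circ a_z^{-1}.$$
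In $\mathbb L^2$ we have $\|q_1-(q_2,\Theta(z))\|=\|(q_1,a_z)-(q_2,b_z)\|$. We use the second expression, evaluated on any fixed grid, in the likelihood.

**Proposition 2.** *The map $\Theta:X\to\Gamma$ is a bijection, and $\Theta(-z)=\Theta(z)^{-1}$. Under any centered Gaussian prior on $z$, exchanging $f_1$ and $f_2$ inverts both the posterior law of the warping and the estimate $\Theta(\mathbb E[z\mid q_1,q_2])$.*

The proof is in Appendix E. Every $z$ gives a valid warping, so the pairwise pCN sampler of Ma and Wu (2024) applies with this likelihood.

## 5 Discussion

Within the CLR representation, no choice of mean or covariance lets a continuous Gaussian prior treat the two functions symmetrically, apart from a point mass. The obstruction belongs to the representation, as Section 4 shows.

Two questions remain. Firstly, singular measures can be close in a weak metric, and we have not estimated such a distance between the two posteriors. Secondly, our proof uses continuity of the paths. It does not cover bounded discontinuous processes, or log-correlated fields, whose inverse warpings are studied by Binder and Kojar (2023).

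## References

- Alinhac, S. (1986). Paracomposition et opérateurs paradifférentiels. *Comm. Partial Differential Equations* 11, 87–121.
- Anderes, E. and Chatterjee, S. (2009). Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.* 37, 2324–2350.
- Binder, I. and Kojar, T. (2023). Inverse of the Gaussian multiplicative chaos: introduction and moments. arXiv:2305.00360.
- Bogachev, V. I. (1998). *Gaussian Measures*. AMS.
- Campanato, S. (1964). Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* 18, 137–160.
- Cheng, W., Dryden, I. L. and Huang, X. (2016). Bayesian registration of functions and curves. *Bayesian Anal.* 11, 447–475.
- Choquet, G. and Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250, 799–801.
- Christensen, G. E. and Johnson, H. J. (2001). Consistent image registration. *IEEE Trans. Med. Imaging* 20, 568–582.
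- Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. AMS.
- de Suzzoni, A.-S. and Latocca, M. (2026). Obstruction to quasi-invariance of Gaussian measures under transport flows on Riemannian manifolds. arXiv:2609.01105.
- Fan, S. and Sung, J. (2025). Quasi-invariance for SLE welding measures. arXiv:2502.15669.
- Guyon, X. and Perrin, O. (2000). Identification of space deformation using linear and superficial quadratic variations. *Statist. Probab. Lett.* 47, 307–316.
- Lenk, P. J. (1988). The logistic normal distribution for Bayesian, nonparametric, predictive densities. *J. Amer. Statist. Assoc.* 83, 509–516.
- Lu, Y., Herbei, R. and Kurtek, S. (2017). Bayesian registration of functions with a Gaussian process prior. *J. Comput. Graph. Statist.* 26, 894–904.
- Ma, Y. and Wu, W. (2024). A new framework for Bayesian function registration. arXiv:2410.15421.
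- Ma, Y., Zhou, X. and Wu, W. (2024). A stochastic process representation for time warping functions. *Comput. Statist. Data Anal.*, 107941.
- Patterson, S. J. (1976). The limit set of a Fuchsian group. *Acta Math.* 136, 241–273.
- Sakoe, H. and Chiba, S. (1978). Dynamic programming algorithm optimization for spoken word recognition. *IEEE Trans. Acoust. Speech Signal Process.* 26, 43–49.
- Sebastian, T. B., Klein, P. N. and Kimia, B. B. (2003). On aligning curves. *IEEE Trans. Pattern Anal. Mach. Intell.* 25, 116–125.
- Shavgulidze, E. T. (1997). Quasi-invariant measures on groups of diffeomorphisms. *Proc. Steklov Inst. Math.* 217, 181–202.
- Srivastava, A., Wu, W., Kurtek, S., Klassen, E. and Marron, J. S. (2011). Registration of functional data using Fisher–Rao metric. arXiv:1103.3817.
- Triestino, M. (2014). Généricité au sens probabiliste dans les difféomorphismes du cercle. arXiv:1411.5265.
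- Wu, W. (2026). Sobolev-regularized objective functions for robust pairwise alignment of functional data. arXiv:2604.11990.

## Appendix A. Gaussian facts and proof of Lemma 1

Let $\mu$ be a Gaussian prior with mean $m_\mu$. Facts (G1)–(G3) are standard (Bogachev, 1998).

- **(G1)** The support of $\mu$ is the closure of $m_\mu+\mathcal H_\mu$. The integrals $\int\zeta(h)\,h\,d\mu(h)$, for $\zeta\in L^2(\mu)$, form the space $\mathbb Rm_\mu+\mathcal H_\mu$.
- **(G2)** A Borel set has measure $0$ or $1$ if it is a linear subspace, or if it is invariant under translation by $\mathcal H_\mu$.
- **(G3)** Let $p=\sup_\ell|\ell|$ over a family of continuous linear functionals, and suppose $p<\infty$ a.s. Then $p\in L^2(\mu)$. The number
$$\Lambda_\mu(p)=\sup_{\|\phi\|_{\mathcal H_\mu}\le1}p(\phi)=\sup_\ell(\operatorname{Var}\ell)^{1/2}$$
satisfies $\Lambda_\mu(p)\le2\,\mathbb Ep$ and $\operatorname{Var}p\le\Lambda_\mu(p)^2$.
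- **(G4)** If $0\ne\pi\le\mu$, then $(\mathbb E_\mu\ell^2)^{1/2}\le C_\pi\int|\ell|\,d\pi$ for every continuous linear $\ell$. This follows from the bound $\mathbb P(|\xi|<\epsilon\|\xi\|_2)\le C\epsilon$, valid for all real Gaussian variables $\xi$.

Below, $I,J,K$ denote compact intervals, and a *rational* interval has rational endpoints.

**Proof of Lemma 1.** The function $F(s,t)=\gamma_{h+s\phi}(t)$ is analytic in $s$, and every $\partial_s^kF$ is jointly $C^1$. Let $\theta(h)$ be either $\gamma_h(t)$ or $\gamma_h^{-1}(u)$. We claim that, on any line, $\theta$ is constant or has only countably many critical points.

In the first case this follows from analyticity. In the second, write $F(s,\tau(s))=u$, so that $\tau'=-\partial_sF/\partial_tF$. An uncountable critical set contains a nonempty perfect set $P$. Differentiating repeatedly along $P$, where $\tau'=0$, gives $\partial_s^kF(s,\tau(s))=0$ on $P$ for all $k\ge1$. Thus $F(\cdot,\tau(s_0))\equiv u$ for $s_0\in P$, and $\tau$ is constant.

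Let $\mathcal D\subset\mathcal H_\mu$ be countable and dense. By slicing, for a.e. $h$ and every $\phi\in\mathcal D$, a zero derivative of $\theta$ at $h$ in the direction $\phi$ implies $\theta(h+\phi)=\theta(h)$. By (G1), there are two possibilities. Either $\theta$ is constant on $\operatorname{supp}\mu$, or a.e. $h$ has a direction in $\mathcal D$ with nonzero derivative. In the latter case slicing shows that the law of $\theta$ has no atoms.

Let $S_\mu$ be the set of $t$ for which $\gamma_h(t)$ is constant on $\operatorname{supp}\mu$, and define $S_\nu$ likewise. The set $S_\mu$ is closed, contains $0$ and $1$, and is not all of $[0,1]$.

If $t\in S_\mu$ and the constant is $u$, then $\gamma_{\tilde h}(u)=t$ for $\tilde\rho$-a.e. $\tilde h$. This is an atom under $\nu$, so $u\in S_\nu$. By symmetry, all $\gamma_h$ with $h\in\operatorname{supp}\mu$ restrict to the same bijection $S_\mu\to S_\nu$. Let $T$ be a component of $[0,1]\setminus S_\mu$, and let $\tilde T$ be its image. This gives (a). Both versions of $\theta$ are then nonconstant on the support, which gives (b).

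For (c), use (b), slicing and Lebesgue's density theorem to choose $h\in G$ and $\phi$ such that $D_{h,\phi}(t_0)\neq0$ and $0$ is a density point of $A=\{s:h+s\phi\in G\}$. Fix a small $\epsilon$. For $t$ near $t_0$, the derivative $\partial_sF(\cdot,t)$ is nearly constant on $[-\epsilon,\epsilon]$. Hence $F(A,t)$ fills more than half of the interval $F([-\epsilon,\epsilon],t_0)$, and so meets $F(A,t_0)$.

Finally, a set of full $\rho$-measure has positive $\mu$-measure. So (c) makes the function $a$ in (d) locally constant. $\square$

## Appendix B. Proof of Lemma 2

### B.1 The analytic case

Call a path in $\mathbb C$ *admissible* for $h$ if it starts in $T$ and $h|_T$ continues analytically along it. Let $\mathcal R(h)$ be the space of admissible paths modulo homotopy through admissible paths, with the endpoint fixed and the initial point free in $T$. This is the universal cover of the Riemann surface of $h|_T$. It is simply connected and noncompact, and the constant paths form a copy of $T$ in it.

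Admissibility of a path is witnessed by a finite chain of rational discs, carrying bounded holomorphic functions that successively continue $h$. For a fixed chain, the set of $h$ admitting such a continuation is a linear subspace. It is an $F_\sigma$ set by Montel's theorem. By (G2), the set of admissible paths is nonrandom, so $\mathcal R(h)=\mathcal R_\mu$ a.s. Similarly we obtain $\mathcal R_\nu\supset\tilde T$.

Along an admissible path, $\gamma_h$ continues as a primitive of a multiple of $e^h$, so its derivative never vanishes. Therefore $\gamma_h^{-1}$, and by (1) also $\iota h$, continue along the image path. The same construction for $\iota h$ undoes this operation, and both respect homotopies. Hence, for $\rho$-a.e. $h$, the map $\gamma_h:T\to\tilde T$ extends to a biholomorphism $\mathcal R_\mu\to\mathcal R_\nu$.

By uniformization, both surfaces are discs or both are planes.

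- For discs, let $w,\tilde w$ be the densities of the Poincaré metrics along $T,\tilde T$. Biholomorphisms are isometries, so (3) holds with $\lambda_h=1$.
- For planes, fix uniformizing coordinates $y,\tilde y$, and put $w=|y'|$ and $\tilde w=|\tilde y'|$. Biholomorphisms are affine in these coordinates, so (3) holds, and $\tilde w$ is smooth.

### B.2 The case $\alpha=\infty$

Here and in B.3 we fix $K_0\subset T$ and construct a quantity $W(f,I)\in[0,\infty]$, increasing in $I$. Let $W(f,t)$ be its infimum over rational $I$ containing $t$ in their interior. This is upper semicontinuous in $t$, hence locally bounded if it is finite. In both constructions a finite covering gives
$$W(f,I)\le\max_{t\in I}W(f,t).\tag{4}$$

For $f$ smooth on $I$, put $p_j(f,I)=\sup_I|f^{(j)}|/j!$. This is a supremum of absolute divided differences, so (G3) applies. Define
$$c_k=\max_{1\le j\le k}\big(\mathbb E_\mu\, p_j(h,K_0)\big)^{1/j},\qquad W(f,I)=\limsup_{k\to\infty}\frac1{c_k}\max_{1\le j\le k}p_j(f,I)^{1/j}.$$
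Set $W(f,I)=\infty$ if $f$ is not smooth on $I$.

By Markov's inequality and Borel–Cantelli, a.s. $p_j(h,K_0)\le j^2c_j^j$ for large $j$. Since $h$ is nowhere analytic on $T$, this forces $c_k\to\infty$. It then gives $W(h,K_0)\le1$.

For each of the infinitely many $k$ with $c_k>c_{k-1}$, (G3) and the Paley–Zygmund inequality give $\mu(p_k(h,K_0)\ge c_k^k/2)\ge1/20$. So $W(h,K_0)\ge1$ with positive probability.

Because $c_k\to\infty$, each set $\{f:W(f,I)\le x\}$ is a linear subspace. By (G2), $W(h,\cdot)$ is a nonrandom function $w$ under $\mu$, and a nonrandom function $\tilde w$ under $\nu$.

We next find how $W$ transforms. Let $W(h,I)<x'<x$ and $R=1/(xc_k)$. For $t\in I$, put
$$P(y)=\sum_{j=1}^k\frac{h^{(j)}(t)}{j!}y^j,\qquad Q(y)=\int_0^ye^{P}.$$
For large $k$, the $j$-th term of $P$ is at most $(x'/x)^j$ on the complex disc $|y|\le R$. Each fixed term tends to zero there. So $P\to0$ and $Q'\to1$ on this disc, uniformly in $t$. Thus $Q$ is injective, and its image contains a disc of radius $(1-o(1))R$ about $0$.

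The function $y\mapsto\iota h(\gamma_h(t)+y)-\iota h(\gamma_h(t))$ has the same Taylor polynomial of order $k$ as $-P(Q^{-1}(y/\dot\gamma_h(t)))$. Cauchy's estimates give
$$W(\iota h,\gamma_h(I))\le x/\min_I\dot\gamma_h .$$
Shrink $I$, and apply the same argument to $\iota h$. We obtain $(\tilde w\circ\gamma_h)\dot\gamma_h=w$ on $T$ for $\rho$-a.e. $h$.

The function $w$ is finite inside $K_0$, and positive somewhere by (4). Lemma 1(d), applied to the indicators of finiteness and of positivity, gives $0<w,\tilde w<\infty$ everywhere. This proves (3) with $\lambda_h=1$.

### B.3 The case $\alpha<\infty$

We allow $\alpha=0$ here, for use in Appendix C. Let $r=\lceil\alpha\rceil$ and
$$e(f,J)=\inf_{\deg P\le r}\ \sup_J|f-P|.$$
By Hahn–Banach, this seminorm has the form in (G3). We use Campanato's (1964) characterization: for noninteger $\beta\in(0,r+1)$, a function $f$ is in $C^\beta(K)$ exactly when $e(f,J)\le C|J|^\beta$ for all $J\subset K$.

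**Step 1: inversion changes $e$ by a lower order term.** This is an elementary form of paracomposition (Alinhac, 1986). If $\alpha>0$, choose a noninteger $\beta\in(0,\alpha)$ so close to $\alpha$ that $\eta=\beta+\vartheta^2-\alpha>0$, where $\vartheta=\min(\beta,1)$. We claim that, for $h\in C^\beta(K)$ and $J\subset K$,
$$|e(\iota h,\gamma_h(J))-e(h,J)|\le C|J|^{\alpha+\eta}.\tag{5}$$
The constant is uniform when $\|h\|_\infty$ and $\|h\|_{C^\beta(K)}$ are bounded.

Write $\delta=|J|$ and $h=P+R$, where $P$ is the Taylor polynomial of degree $\lfloor\beta\rfloor$ at an endpoint of $J$. The $\vartheta$-Hölder constant of $R$ on $J$ is $O(\delta^{\beta-\vartheta})$. The map $\tau=\gamma_h^{-1}$ is $C^{1+\beta}$ on $\gamma_h(K)$. It differs by $O(\delta^{1+\vartheta})$ from the increasing affine bijection $A:\gamma_h(J)\to J$. Hence
$$|R\circ\tau-R\circ A|\le C\delta^{\beta+\vartheta^2},\qquad e(P\circ\tau,\gamma_h(J))\le C\delta^{1+\beta}.$$
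Since $e(R\circ A,\gamma_h(J))=e(h,J)$, (5) follows.

If $\alpha=0$, then $e$ is half the oscillation and the left side of (5) vanishes. In that case take $\beta=0$ and $\eta=1$.

**Step 2: a critical gauge.** We perturb the critical power slightly, in the spirit of Patterson (1976). For integers $n\ge1/\eta$, put
$$\omega_n(x)=x^{\alpha-1/n}(x+\delta_n)^{2/n},\qquad p_n(f,I)=\sup_{J\subset I}\frac{e(f,J)}{\omega_n(|J|)}.$$
For $\delta_n>0$, this is finite $\mu$-a.s. when $I\subset T$, and $\nu$-a.s. when $I\subset\tilde T$. As $\delta_n\downarrow0$, the definition of $\alpha$ gives $p_n(h,K_0)\uparrow\infty$ a.s. Choose $\delta_n$ so that $b_n=\mathbb E_\mu p_n(h,K_0)\ge n$.

We choose constants $c_n\ge b_n$ and define
$$W(f,I)=\limsup_n\frac{p_n(f,I)}{c_n},\qquad W^*(f,I)=\sup_n\frac{p_n(f,I)}{c_n}.$$
The choice depends on $y_n=p_n(h,K_0)/b_n$.

- If $\mathbb E\sup_ny_n<\infty$, take $c_n=b_n$. The reverse Fatou lemma gives $1\le\mathbb EW(h,K_0)<\infty$.
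- Otherwise, split the indices into consecutive finite blocks $B_k$ with $M_k=\mathbb E\max_{B_k}y_n\ge k$, and take $c_n=M_kb_n$ on $B_k$. By (G3), $\max_{B_k}y_n/M_k$ has mean $1$ and variance at most $4/k^2$. It therefore tends to $1$ a.s.

In either case (G2) gives $0<W(h,K_0)<\infty$ a.s.

We have $\omega_n(x)\ge x^{\alpha+\eta}$ on $(0,1]$, and $c_n\to\infty$. So intervals of length bounded below do not contribute to $W$, which gives (4). For the same reason $W$ ignores the error in (5) and vanishes on smooth functions. Also, $d\log\omega_n/d\log x$ is within $1/n$ of $\alpha$. Thus (5) gives, for $\rho$-a.e. $h$,
$$W(\iota h,\gamma_h(t))\,\dot\gamma_h(t)^\alpha=W(h,t)\quad\text{for all }t\in T.\tag{6}$$

By (G2), the set where $W(h,\cdot)$ is finite is nonrandom under each prior. By (6) and Lemma 1(d), it contains $T$ under $\mu$ and $\tilde T$ under $\nu$. By (4) and (G3), $W^*(\cdot,I)$ is square integrable under the corresponding prior whenever $I\subset T$ or $I\subset\tilde T$.

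**Step 3: averaging along a slice is smoothing.** We show that
$$W(f,u)=0\quad\text{for all }f\in\mathbb Rm_\nu+\mathcal H_\nu,\ u\in\tilde T.\tag{7}$$
The same proof gives the corresponding statement for $\mu$ on $T$.

Fix $u_0\in\tilde T$. By Lemma 1(b) and continuity, we can choose a unit vector $\phi\in\mathcal H_\mu$, an open ball $U$ with $\rho(U)>0$, an interval $K\subset T$ and a neighborhood $\tilde K\subset\tilde T$ of $u_0$ such that
$$\gamma_h^{-1}(\tilde K)\subset K,\qquad \min_K|D_{h,\phi}|\ge c>0\qquad\text{for all }h\in U.$$

On a slice $h_s=h^\perp+s\phi$, the set $\Sigma=\{s:h_s\in U\}$ is a bounded open interval. Almost every slice lies in the linear space where $W^*(\cdot,K)$ and the $C^\beta(K)$ norm are finite. For such a slice, (5) gives
$$\sup_{s\in\Sigma}W^*(\iota h_s,\tilde K)<\infty.\tag{8}$$

Let $\chi\in C_c^\infty(\Sigma)$. For $t\in K$, let $d_t$ be the density of the image of $\chi(s)h_s(t)\dot\gamma_{h_s}(t)\,ds$ under $s\mapsto\gamma_{h_s}(t)$. This map is smooth, with derivative at least $c$ in absolute value. So $d_t$ is smooth, and each of its derivatives is bounded uniformly in $t$.

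Integrating against a test function and substituting $u=\gamma_{h_s}(t)$ shows that
$$\int\chi(s)\,h_s(\gamma_{h_s}^{-1}(u))\,ds=\int_Kd_t(u)\,dt,\qquad u\in\tilde K.$$
The right side is smooth, so $W(\int\chi(s)\,\iota h_s\,ds,\tilde K)=0$. By (8) and $W\le W^*$, this conclusion extends to every $\chi\in L^1(\Sigma)$.

Choose $\epsilon>0$ so that $B=\iota(U)\cap\{d\tilde\rho/d\nu\ge\epsilon\}$ has positive $\nu$-measure. For $\zeta\in L^2(\nu)$, put $M\zeta=\int\zeta(\tilde h)\,\tilde h\,d\nu(\tilde h)$.

If $\zeta$ is bounded and vanishes off $B$, then $\zeta\nu=\iota_*(\zeta_1\mu)$ for a bounded $\zeta_1$ vanishing off $U$. Thus $M\zeta$ is an average of slice integrals of the kind just treated. The mean of their $W^*$ seminorms is at most $\int|\zeta|\,W^*(\cdot,\tilde K)\,d\nu<\infty$. Dominated convergence gives $W(M\zeta,\tilde K)=0$.

Now consider the subspace $\mathcal N=\{\zeta\in L^2(\nu):W(M\zeta,\tilde K)=0\}$. It is closed, because $W^*(M\zeta,\tilde K)\le C\|\zeta\|_2$. So it contains all functions vanishing off $B$. It also contains all functions orthogonal to the continuous affine functionals, since $M$ annihilates these.

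An element of $\mathcal N^\perp$ is therefore a Gaussian variable that vanishes on $B$, and such a variable is zero. Hence $\mathcal N=L^2(\nu)$, and (G1) gives (7).

**Step 4: conclusion.** By (7) and (4), the seminorms $W(\cdot,I)$ are invariant under Cameron–Martin translations. By (G2), $W(h,\cdot)$ is a nonrandom finite function $W_\mu$ on $T$ under $\mu$, and similarly $W_\nu$ on $\tilde T$ under $\nu$.

By (4), $W_\mu$ is positive somewhere. By (6) and Lemma 1(d), both functions are positive everywhere. If $\alpha>0$, then $w=W_\mu^{1/\alpha}$ and $\tilde w=W_\nu^{1/\alpha}$ satisfy (3) with $\lambda_h=1$. $\square$

## Appendix C. Proof of Lemma 3

Suppose $\alpha=0$. We will show that the paths are nevertheless Hölder continuous on some interval.

First, the restrictions of $\mathcal H_\mu$ to any interval $I\subset T$ form an infinite-dimensional space. Otherwise (G1) would give $h|_I\in(m_\mu+\mathcal H_\mu)|_I$ a.s. Then the version of (7) for $\mu$ would contradict $W_\mu>0$. The same holds for $\nu$ on $\tilde T$.

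Call $(h,t)$ *regular* if $\phi\mapsto(D_{h,\phi}(t),\dot D_{h,\phi}(t))$ maps $\mathcal H_\mu$ onto $\mathbb R^2$. For each $h$, the regular $t$ form an open dense subset of $T$. To see density, take an interval without regular points and pass to a subinterval where some $D_{h,\phi_1}$ has no zeros. All Wronskians vanish there, so every $D_{h,\phi}$ is a multiple of $D_{h,\phi_1}$. By (2), every $\phi$ is then a combination of $\phi_1$ and $1$ on that subinterval, a contradiction.

Write $\Delta_Jf$ for the increment of $f$ over $J$. Let
$$V_N(f,I)=\sup\sum_{i=1}^N|\Delta_{J_i}f|,$$
where the supremum is over nonoverlapping subintervals of $I$. By (1), $V_N(\iota h,\gamma_h(I))=V_N(h,I)$.

**Step 1: $V_N$ has small fluctuations.** Let $h_*\in\operatorname{supp}\rho$, and let $(h_*,t_*)$ be regular. We claim that $\gamma_{h_*}(t_*)$ has a neighborhood $\tilde K$ with
$$\Lambda_\nu(V_N(\cdot,\tilde K))^2\le CN\log(2N).\tag{9}$$

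Choose orthonormal $\phi_1,\phi_2$ that witness regularity, and use planar slices $h_s$, $s\in\mathbb R^2$. Put
$$\Psi_{t,t'}(h)=\Big(\gamma_h(t),\ \frac{\gamma_h(t')-\gamma_h(t)}{t'-t}\Big),$$
where the quotient means $\dot\gamma_h(t)$ if $t=t'$. Its derivatives along slices are continuous in $(h,t,t')$, and the first derivative is invertible at $(h_*,t_*,t_*)$.

So there are a ball $U$ about $h_*$ and a neighborhood $K$ of $t_*$ such that, for $t,t'\in K$, the map $\Psi_{t,t'}$ is a diffeomorphism on each slice of $U$. These maps and their inverses are uniformly bounded in $C^2$. Shrinking $U$, choose $\tilde K$ with $\gamma_h^{-1}(\tilde K)\subset K$ for $h\in U$.

Let $U'$ be the concentric ball of half the radius. On each slice take a smooth cutoff $0\le\chi\le1$, compactly supported in $U$ and equal to $1$ on $U'$, with gradient bounded independently of the slice. Put
$$H_s=h_s\circ\gamma_{h_s}^{-1},\qquad R(u,u')=\int\chi(s)H_s(u)H_s(u')\,ds.$$
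Let $d_{t,t'}$ be the density of the image under $\Psi_{t,t'}$ of the signed measure
$$\chi(s)\,h_s(t)h_s(t')\,\dot\gamma_{h_s}(t)\dot\gamma_{h_s}(t')\,ds .$$
The substitution used in B.3 now gives, for distinct $u,u'\in\tilde K$,
$$R(u,u')=\iint_{K^2}d_{t,t'}\Big(u,\frac{u'-u}{t'-t}\Big)\frac{dt\,dt'}{|t'-t|}.$$

The functions $d_{t,t'}$ are uniformly bounded in $C^1$, and vanish unless their second argument lies in $[1/C,C]$. So the integrand is supported where $|t'-t|$ is comparable to $|u'-u|$. That region has area $O(|u-u'|)$, and the $u$-derivative of the integrand is $O(|u-u'|^{-2})$. Hence $|\partial_uR|\le C/|u-u'|$.

Since $R$ is bounded, nonoverlapping intervals in $\tilde K$ satisfy
$$\Big|\int\chi\,\Delta_{J_i}H_s\,\Delta_{J_j}H_s\,ds\Big|\le C\min\Big(1,\frac{|J_i|}{\operatorname{dist}(J_i,J_j)}\Big).$$
Among the intervals at least as long as $J_i$, the $k$-th on either side is at distance at least $(k-1)|J_i|$ from $J_i$. Summing over pairs and integrating over slices gives
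$$\int_{U'}\ell(\iota h)^2\,d\mu\le CN\log(2N)\qquad\text{for }\ell=\sum_{i=1}^N\pm\Delta_{J_i}.$$
Apply (G4) to the restriction of $\tilde\rho$ to $\iota(U')$, and use Cauchy–Schwarz. This proves (9).

By symmetry, the analogous bound for $\mu$ holds near each point of an open dense subset of $T$. Fix $h_*\in\operatorname{supp}\rho$ and a point $t_1$ of that subset with $(h_*,t_1)$ regular. Choose neighborhoods $K$ of $t_1$ and $\tilde K$ of $\gamma_{h_*}(t_1)$ on which the two bounds hold. Shrink $K$ and the ball $U$ from the argument above so that $\gamma_h(K)\subset\operatorname{int}\tilde K$ for $h\in U$.

**Step 2: $V_N$ grows slowly.** Let $N$ run through powers of two, and put $v_N(I)=\mathbb E_\mu V_N(h,I)$. By (G3), Chebyshev's inequality and Borel–Cantelli, there is a Borel set $G\subset U$ with $\rho(G)>0$ on which
$$V_N(h,I)=v_N(I)+O(N^{2/3}),\qquad V_N(\iota h,J)=\mathbb E_\nu V_N(\cdot,J)+O(N^{2/3})$$
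for all rational $I\subset K$ and $J\subset\tilde K$.

For rational intervals in $K$, write $I\preceq I'$ if $v_N(I)\le v_N(I')+O(N^{2/3})$. This relation is transitive. Call $g=\gamma_{h'}^{-1}\circ\gamma_h$, with $h,h'\in G$, a *move*. Then
$$g(I)\subset\operatorname{int}I'\quad\Longrightarrow\quad I\preceq I'.\tag{10}$$
Indeed, choose a rational $J$ with $\gamma_h(I)\subset J\subset\gamma_{h'}(I')$. We have
$$V_N(h,I)\le V_N(\iota h,J)=V_N(\iota h',J)+O(N^{2/3})\le V_N(h',I')+O(N^{2/3}).$$

Some planar slice of $G$ has positive area, and so does its image under $\Psi_{t_1,t_1}$. By Fubini, two warpings from $G$ have the same value and different slopes at $t_1$. This gives a move with $g(t_1)=t_1$ and $\dot g(t_1)<1$. Fix a rational neighborhood $I\subset K$ of $t_1$ on which $\dot g<1$. Iterating (10) shows that $I\preceq I_1$ for every rational neighborhood $I_1\subset I$ of $t_1$.

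By Lemma 1(c), another move sends $t_1$ to a different interior point of $I$. Taking $I_1$ small, we obtain disjoint $I_1,I_2\subset I$ with $I\preceq I_1\preceq I_2$. Therefore
$$v_{2N}(I)\ge v_N(I_1)+v_N(I_2)\ge2v_N(I)-CN^{2/3}.$$
Uniform continuity of the paths and dominated convergence give $v_N(I)/N\to0$. Dividing by $2N$ and telescoping yields
$$v_N(I)\le CN^{2/3}.\tag{11}$$

**Step 3: Hölder continuity.** Take a unit $\phi\in\mathcal H_\mu$ with $D_{h_*,\phi}(t_1)\neq0$. Shrink $U$ and choose a small neighborhood $\tilde I$ of $\gamma_{h_*}(t_1)$. Then, for $u\in\tilde I$, the point $t=\gamma_{h_s}^{-1}(u)$ stays in $I$ along each slice $h_s=h^\perp+s\phi$ of $U$, and moves monotonically with speed bounded below.

Let $J=[u,u+\delta]\subset\tilde I$, and let $o(f,t)$ be the oscillation of $f$ on $I\cap[t,t+C\delta]$. For a suitable $C\ge1$,
$$|\Delta_J\iota h_s|\le o(h^\perp,t)+|s|\,o(\phi,t).$$
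Choose a power of two $N\in[2/\delta,4/\delta]$. Grouping the points $t$ into progressions of step $C\delta$ gives $\int_Io(f,t)\,dt\le C\delta\,V_N(f,I)$. By (G3), $V_N(\phi,I)\le2v_N(I)$, and hence $\mathbb EV_N(h^\perp,I)\le3v_N(I)$.

The standard normal density times $1+|s|$ is bounded. Changing variables from $s$ to $t$ and using (11), we find
$$\int_U|\Delta_J\iota h|\,d\mu\le C\delta\,v_N(I)\le C\delta^{1/3}.$$
By (G4), $\mathbb E_\nu|\Delta_J\tilde h|^2\le C|J|^{2/3}$ for all $J\subset\tilde I$. Gaussian moment bounds and Kolmogorov's continuity criterion show that $\tilde h$ is a.s. Hölder continuous on $\tilde I$. This contradicts $\alpha=0$. $\square$

## Appendix D. Proof of Lemma 4

Suppose that four points $h+s\phi$ satisfy (3), with constants $\lambda_s$. Let $\tilde\kappa$ be a primitive of $\tilde w$. It is a homeomorphism from $\tilde T$ onto an open interval $\Omega$. Put $L=-\log\tilde w\circ\tilde\kappa^{-1}$.

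For each of the four parameters, $\kappa_s=\tilde\kappa\circ\gamma_{h+s\phi}$ maps $T$ onto $\Omega$ and is a primitive of $\lambda_sw$. Taking logarithms in (3) gives
$$L\circ\kappa_s=h+s\phi-\log w+\text{const}.$$
Choose one of the parameters as a base point $r$. Then $g_s=\kappa_s\circ\kappa_r^{-1}$ is an affine bijection of $\Omega$ with slope $\lambda_s/\lambda_r$, and
$$L\circ g_s-L=(s-r)\Phi+\text{const},\qquad\Phi=\phi\circ\kappa_r^{-1}.\tag{12}$$
The function $\Phi$ is continuous, bounded and nonconstant, and it has limits at both ends of $\Omega$. In particular $g_s$ is not the identity for $s\ne r$. So $\Omega$ is a half-line or $\mathbb R$.

**Case 1: $\Omega$ is a half-line, or three of the $\lambda_s$ are equal.** On a half-line all the $g_s$ are dilations about the endpoint, and a logarithmic coordinate turns them into translations of $\mathbb R$. So in both situations we may take $s_1<r<s_2$ and $g_{s_i}(x)=x+\beta_i$ on $\mathbb R$, with $\beta_i\ne0$.

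Difference operators commute, so (12) gives
$$(s_2-r)\big(\Phi(x+\beta_1)-\Phi(x)\big)+(r-s_1)\big(\Phi(x+\beta_2)-\Phi(x)\big)=0.$$
The theorem of Choquet and Deny (1960) concerns bounded continuous solutions of $\Phi(x)=\int\Phi(x+y)\,d\pi(y)$, where $\pi$ is a probability measure on $\mathbb R$. It states that every point of $\operatorname{supp}\pi$ is a period. Hence $\Phi$ has period $\beta_1$. Since it has a limit at infinity, it is constant, a contradiction.

**Case 2: $\Omega=\mathbb R$, and no three of the $\lambda_s$ are equal.** This can occur only under the second hypothesis of the lemma, so $L$ is smooth. Choose $r$ with $\lambda_r$ largest. Two of the other maps, $g_{s_1}$ and $g_{s_2}$, then have slopes $a_1,a_2<1$. Eliminating $\Phi$ from (12) gives
$$L=c_1\,L\circ g_{s_1}+c_2\,L\circ g_{s_2}+\text{const}.$$
Choose $k\ge1$ with $|c_1|a_1^k+|c_2|a_2^k<1$. For large $R$, both maps send $[-R,R]$ into itself. Differentiating $k$ times and taking suprema there gives $L^{(k)}=0$. So $L$ is a polynomial. By (12), $\Phi$ is a bounded polynomial, hence constant, again a contradiction. $\square$

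## Appendix E. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The log-derivatives of $\gamma$ and $\gamma^{-1}$ are bounded by $2\|\psi_B(\gamma)\|_\infty$, so all expectations exist. The derivative of $\mathcal M(\gamma)$ is $\exp(\mathbb E\log\dot\gamma)/Z(\gamma)$, and likewise for $\gamma^{-1}$. At the fixed points $0$ and $1$, the log-derivatives of $\gamma$ and $\gamma^{-1}$ are opposite. The chain rule gives the formula.

By Jensen's inequality, $Z(\gamma)\le\int_0^1\mathbb E\dot\gamma=1$. Equality requires $\dot\gamma(t)$ to be a.s. constant for a.e. $t$, which makes $\gamma$ a.s. constant. The same applies to $\gamma^{-1}$. $\square$

**Proof of Proposition 2.** The maps $a_z,b_z$ belong to $\Gamma$ and satisfy
$$a_z+b_z=2\,\mathrm{id},\qquad\log(\dot b_z/\dot a_z)=z+c.$$
Conversely, each $\gamma\in\Gamma$ has a unique factorization $b\circ a^{-1}$ with $a,b\in\Gamma$ and $a+b=2\,\mathrm{id}$, namely $a=((\mathrm{id}+\gamma)/2)^{-1}$ and $b=\gamma\circ a$. Put $l=\log(\dot b/\dot a)$. Then $\dot b=1+\tanh(l/2)$, so $\int_0^1\tanh(l/2)=0$. Thus $z=l-\int_0^1l$ is the unique preimage of $\gamma$.

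Replacing $z$ by $-z$ replaces $c$ by $-c$ and exchanges $a_z$ with $b_z$. This gives $\Theta(-z)=\Theta(z)^{-1}$. It also shows that the reverse likelihood at $-z$ equals the forward likelihood at $z$. A centered Gaussian prior is invariant under $z\mapsto-z$, so this map carries one posterior to the other and changes the sign of the posterior mean. $\square$
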